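# How Many Neurons Does a Data Set Need? Sharp Over-parameterization of ReLU Networks and Anchored Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ReLU network must be to interpolate a given set of $m$ distinct inputs in $\mathbb R^d$. No separation, randomness or general position is assumed. Let $\rho$ be the least number of affinely independent sets that cover the inputs. Almost every choice of labels requires at least $\rho-1$ neurons in a shallow network, and $O(\rho+\log^2 d)$ neurons suffice for all labels. The width is thus determined up to an absolute constant for every data set with $m\ge d\log^2 d$. For deep networks, under a mild lower bound on the widths, interpolation is possible if and only if every subset of the data is over-parameterized, again up to constants.

We also give a data-dependent initialization that anchors each neuron at many training points. From it, gradient descent reaches zero loss at width $O(\rho+\log^2d)$. After a normalization of the data, width $O(\rho\log d)$ gives relative error $\epsilon$ in $O(\rho^2\log d\,\log(1/\epsilon))$ steps, however close the inputs are to each other. The main tool is a Sylvester–Gallai version of Edmonds' covering theorem.

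## 1. Introduction

A network can be trained to zero loss only if it has enough neurons for the task. Shin and Karniadakis (2019) built their notion of trainability on this fact. Given the number of active neurons that a task requires, they computed the probability that a random initialization supplies them. For interpolation they used the worst case: width $m-1$ fits any $m$ points, and order $m$ is needed on a line. They concluded that over-parameterization is necessary and sufficient, and proposed to place one or more neurons at each training point. This leaves two questions. How many neurons does a *given* data set require? Can a data-dependent initialization make gradient descent succeed with that many?

The first question has been answered at two extremes. One is the line. The other is general position, where about $m/d$ threshold units (Baum, 1988) or $4\lceil m/d\rceil$ ReLU neurons (Bubeck et al., 2020) suffice. The bounds for deep networks on arbitrary or separated data (Yun et al., 2019; Vershynin, 2020) do not count the first-layer weights, because the inputs might be collinear.

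Guarantees for training and for the tangent kernel assume more. Those with a nearly optimal number of parameters concern random or well-spread inputs (Daniely, 2020; Bubeck et al., 2020; Montanari and Zhong, 2022; Bombari et al., 2022). Those for deterministic inputs deteriorate as the separation shrinks (Oymak and Soltanolkotabi, 2020; Karhadkar et al., 2024; Becchetti et al., 2026).

To see what is missing, consider the grid $\{1,\dots,q\}^d$. Counting parameters gives a lower bound of about $m/d$ on the width. The grid is far from general position, so the general upper bound is $m$. The same gap of a factor $d$ occurs for sparse, categorical and quantized data. No formula in $m$ and $d$ can close it: if a tenth of the inputs are collinear, the width must be of order $m$, whatever the other inputs are.

This paper makes the following contributions.

- We show that the required width of a shallow network is governed by one efficiently computable quantity, the covering number $\rho$ of the inputs (Theorem 5).
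- For deep networks, we show that a parameter count over all subsets of the data is necessary and, up to a constant, sufficient (Theorem 6).
- We extend the initialization of Shin and Karniadakis from one anchor per neuron to many. Gradient descent then converges at the width of Theorem 5. With an extra logarithmic factor and normalized data, its rate depends only on $\rho$ and $d$ (Theorem 7).
- We prove the partition theorem for finite point sets on which these results rest (Theorem 4).

Section 2 fixes notation and states the geometric tools. Section 3 treats the required size and Section 4 the initialization. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Mathematical Setup

We consider fully connected networks with activation $\phi(s)=\max\{s,0\}$, biases, hidden widths $n_1,\dots,n_H$ and one affine output. The network is shallow if $H=1$. The training inputs $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ are distinct, and $y\in\mathbb R^m$ is the vector of labels.

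Let $f(\theta)\in\mathbb R^m$ be the vector of outputs on $X$. The network interpolates $y$ if $f(\theta)=y$. Gradient descent is applied to all parameters, with one constant step size, on the loss $\frac12\|f(\theta)-y\|^2$. The letters $C,c$ denote positive absolute constants.

### 2.1 Covering Number and Data Normalization

We identify $x_k$ with the vector $v_k=(x_k,1)\in\mathbb R^{d+1}$. These vectors are nonzero and pairwise non-parallel. For $S\subset X$, let $r(S)$ be the dimension of the linear span of $S$. For nonempty $S$ this is one more than the dimension of its affine hull.

**Definition 1.** The *covering number* of $X$ is
$$\rho(X)=\max_{\emptyset\ne S\subset X}\left\lceil \frac{|S|}{r(S)}\right\rceil .$$

By the Rado–Horn–Edmonds theorem, a finite family of vectors splits into $k$ independent sets if and only if $|S|\le k\,r(S)$ for all subfamilies $S$. The least such $k$ can be computed in polynomial time (Edmonds, 1965). We always have $m/(d+1)\le\rho\le\lceil m/2\rceil$.

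The same number controls how well the data can be normalized. The next lemma is a form of the radial isotropy theorem of Barthe (1998) and Forster (2002).

**Lemma 2.** *Let $(v_e)$ be a finite family of vectors and $k$ an integer, with $|S|\le k\,r(S)$ for every subfamily $S$. Then there is an invertible linear map $A$ such that the unit vectors $u_e=Av_e/\|Av_e\|$ satisfy $\sum_e u_eu_e^T\preceq 2kI$.*

*Proof.* See Appendix A. ∎

### 2.2 Elementary Sets

**Definition 3.** Let $T\subset E\subset X$. The set $T$ is *elementary in $E$* if it is independent and its span contains no other point of $E$.

Singletons are elementary, and so are subsets of elementary sets. An elementary set can be isolated by a thin slab, and any labels on it can be fitted by one affine function. Baum's construction uses general position to obtain such sets. We show that, up to a constant and an additive term, they cost no more than independent sets.

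**Theorem 4.** *Every finite $X\subset\mathbb R^d$ has an ordered partition $T_1,\dots,T_N$ with*
$$N\le C\big(\rho(X)+\log^2(d+1)\big)$$
*such that each $T_j$ is elementary in $T_j\cup\dots\cup T_N$. A randomized algorithm finds it with an expected polynomial number of rank computations.*

*Proof.* See Appendix B. ∎

The existence of a single large elementary set is the higher-dimensional Sylvester–Gallai theorem (Hansen, 1965; Bonnice and Edelstein, 1967). Quantitative versions are due to Barak et al. (2011) and Dvir et al. (2014), and radial isotropy was applied to such questions by Dvir and Hu (2016). Repeatedly removing one large elementary set gives $O(\rho\log d)$ classes. To remove the factor $\log d$, we construct random elementary sets that give every point a chance of order $1/\rho$ of being included.

## 3. Required Size of ReLU Networks

### 3.1 Shallow ReLU Networks

**Theorem 5.** *Let $X\subset\mathbb R^d$ be finite and let $\rho=\rho(X)$.*

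1. *For almost every $y$, no shallow network of width less than $\rho-1$ interpolates $y$.*
2. *For every $y$, some shallow network of width at most $C(\rho+\log^2(d+1))$ interpolates $y$.*

*Proof.* See Appendix C. ∎

Since $\rho\ge m/(d+1)$, the additive term is absorbed once $m\ge d\log^2(d+1)$. In the language of Shin and Karniadakis, almost every interpolation task on $X$ then requires $\Theta(\rho)$ active neurons.

**Remark.** Baum's theorem for threshold networks extends in the same way. Split each $T_j$ according to its binary labels. Select the affine hull of each part with a slab made of two threshold units, and give the two slabs output weights $\pm2^{-j}$. A point of $T_j$ lies in no slab of smaller index and in exactly one slab of index $j$. Hence $4N$ units realize any dichotomy of $X$.

### 3.2 Deep ReLU Networks

On a subset $S$, a first-layer neuron has only $r(S)$ effective parameters. The later hidden layers have
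$$P=\sum_{t=2}^H n_{t-1}n_t$$
weights. The relevant parameter count for $S$ is therefore $n_1r(S)+P$.

**Theorem 6.** *Let $H\ge2$.*

1. *If the network interpolates a set of label vectors of positive measure, then $|S|\le n_1r(S)+4P$ for all $S\subset X$.*
2. *Suppose that $n_1\ge C\log^2(d+1)$, that $n_t\ge C$ for all $t$, and that*
$$|S|\le c\,\big(n_1r(S)+P\big)\qquad\text{for all }S\subset X.$$
*Then the network interpolates every $y$.*
3. *Under the assumptions of part 2, there is an initialization depending only on $X$ and the architecture with the following property. For every $y$, once the output weights are multiplied by a large enough factor, gradient descent with a suitable step size converges linearly to zero loss.*

*Proof.* See Appendix E. ∎

Over-parameterization is thus necessary and sufficient for every data set, provided that it is required of each subset. The initialization in part 3 comes from an existence argument. For shallow networks we now give an explicit one.

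## 4. Anchored Initialization: Shallow ReLU Networks

Shin and Karniadakis choose each bias so that the neuron's hyperplane passes close to one training point, which we call its anchor. We choose the weights as well, so that the hyperplane passes close to a whole elementary set. We write a neuron as $\phi(w\cdot v)$, with the bias included in $w$.

Let $T_1,\dots,T_N$ be an ordered partition of $X$. Let $o$ be a vector whose inner product with every input is positive; for the inputs $v_k$, take $o=(0,\dots,0,1)$. The *anchored initialization with gain $\Gamma$* has width $4N$ and is defined as follows.

1. Draw $w_j$ from the standard Gaussian distribution on the orthogonal complement of $T_j$. Almost surely, $w_j$ is orthogonal only to the inputs in the span of $T_j$.
2. Take $\varepsilon>0$ so small that $w_j\pm\varepsilon o$ and $w_j$ have the same sign on all other inputs, for every $j$.
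3. Use two neurons with weight vector $w_j+\varepsilon o$ and two with $w_j-\varepsilon o$. Give the two neurons of each pair the output weights $\Gamma$ and $-\Gamma$, and set the output bias to zero.

The hidden weights do not depend on the labels, and the initial output is zero.

**Theorem 7.** *Let $X\subset\mathbb R^d$ be finite and let $\rho=\rho(X)$. In both statements below, the conclusion holds for all $y$ and all $\Gamma\ge\Gamma_0(1+\|y\|)$, where $\Gamma_0$ does not depend on $y$.*

1. *Use the partition of Theorem 4, so that the width is at most $C(\rho+\log^2(d+1))$. With a suitable step size, gradient descent from the anchored initialization converges linearly to zero loss.*
2. *Replace the inputs by the unit vectors $u_k$ of Lemma 2, with $k=\rho$ there, and replace $o$ by $A^{-T}o$. There is a partition with $N\le C\rho\log(d+1)$ for which gradient descent with step size $1/(8N\rho\Gamma^2)$ satisfies*
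$$\|f(\theta^{(i)})-y\|\le\Big(1-\frac1{128N\rho}\Big)^{i}\,\|y\|\qquad\text{for all } i\ge0 .$$

*Proof.* See Appendix D. ∎

In part 2, neither the width nor the number of steps depends on the distances between the inputs.

**Remark.** The gain $\Gamma_0$ does depend on these distances, and training takes place in the lazy regime. Paired neurons with large opposite output weights are a standard device (Chizat et al., 2019; Daniely, 2020; Bombari et al., 2022). Some dependence of the weights on the separation is unavoidable, since an interpolant has Lipschitz constant at least $|y_k-y_l|/\|x_k-x_l\|$.

## 5. Examples

**Symmetric data.** Suppose that a group of affine bijections permutes $X$ transitively. Let $\lambda=\max_S|S|/r(S)$. By submodularity of $r$, the sets with $|S|=\lambda r(S)$ are closed under unions. Their union is invariant, so it equals $X$, and $\rho=\lceil m/r(X)\rceil$. This applies to the Boolean cube, to its slices, and to complete tables of one-hot encoded features.

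The grid of Section 1 is a union of translates of the cube when $q$ is even. Hence $\rho=\Theta(m/d)$, and the required width is $\Theta(m/d)$.

**Relational data.** Encode each observed pair (user, item) by two concatenated one-hot vectors. A set of pairs is independent exactly when it is a forest in the bipartite graph of observations. Thus $\rho$ is the arboricity of this graph.

**One anchor per neuron is not enough.** Take the $m=3k$ inputs $e_i+s\delta e_{k+i}\in\mathbb R^{2k}$, where $i\le k$ and $s\in\{-1,0,1\}$. The three sets with fixed $s$ are elementary, so the anchored initialization succeeds at width 12.

Now use fewer than $k$ neurons with Gaussian weights. Let each bias be zero, Gaussian, or set by the rule of Shin and Karniadakis at a prescribed training point. Some triple contains no anchor. As $\delta\to0$, the probability that any neuron's hyperplane meets the segment containing this triple tends to zero. If none does, the network is affine on the triple for all nearby parameters. The vector $(1,-2,1)$ on that triple then annihilates the Jacobian, so the tangent kernel is singular.

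## 6. Conclusion

The size that a ReLU network needs for interpolation is determined by the most crowded affine subspace of the data. For shallow networks the width is $\Theta(\rho)$, up to an additive $\log^2d$. For deep networks the same principle gives a parameter count over subsets. Anchoring each neuron at an elementary set lets gradient descent work at this size in the shallow case.

We have not optimized the constants, and we do not know whether the additive term can be removed. Convergence at these widths with a gain of order one also remains open.

## Appendix A. Proof of Lemma 2

We may assume that the family spans the space. Split it into $k$ independent sets, and extend each to a basis using members of the family. Let $\nu_e\ge1$ be the number of these bases that contain $v_e$. By Hadamard's inequality, the function
$$\Psi(A)=\sum_e\nu_e\log\|Av_e\|-k\log|\det A|$$
is bounded below on invertible matrices.

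Put $M(A)=\sum_e\nu_eu_eu_e^T$. For a unit vector $w$ and $0\le s\le1$,
$$\Psi(e^{-sww^T}A)=\Psi(A)-s\big(w^TM(A)w-k\big)+O(s^2),$$
where the implied constant does not depend on $A$ or $w$. If $M(A)$ has an eigenvalue above $2k$, then $\Psi$ can be decreased by a positive amount independent of $A$. This is impossible when $\Psi(A)$ is close enough to its infimum. For such $A$ we have $\sum_eu_eu_e^T\preceq M(A)\preceq2kI$. ∎

## Appendix B. Proof of Theorem 4

Let $E\subset X$, and let $\rho\ge1$ be an integer with $|S|\le\rho\,r(S)$ for all $S\subset E$. In this appendix, "elementary" means elementary in $E$. We write $\operatorname{cl}(S)$ for the set of points of $E$ in the span of $S$, and $T+e$ for $T\cup\{e\}$. A point $e\notin T$ is *free* for $T$ if $T+e$ is elementary. Set
$$K=1200\rho,\qquad p=1/K .$$

Let $b_1,\dots,b_n$ be distinct points of $E$. A *sweep* of this list builds elementary sets $\emptyset=R_0\subset R_1\subset\dots\subset R_n$. If $b_t$ is free for $R_{t-1}$, it is *offered*: an independent coin adds it to the set with probability $p$. Otherwise $b_t$ is *missed*, and the set is unchanged.

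**Lemma 8.** *For every list, the expected number of missed points is at most $n/4$.*

*Proof.* **Step 1: threats.** Say that step $t$ *threatens* a point $a$ occurring later in the list if $a$ and $b_t$ are both free for $R_{t-1}$, but $R_{t-1}+a+b_t$ is not elementary. This is decided before the coin of step $t$ is tossed. Let $Z_a$ be the number of steps that threaten $a$.

Every point is free for $\emptyset$. Hence $a$ can be missed only if $b_t$ is added at some step $t$ that threatens $a$. Separating the first $K$ threats from the rest gives
$$\Pr(a\text{ is missed})\le p\,\mathbb E\min(Z_a,K)+\Pr(Z_a>K)\le 2p\,\mathbb E\min(Z_a,K).\tag{1}$$
In the next two steps we fix the outcome of the sweep and count the threats.

**Step 2: one normalization for the whole sweep.** Let $F$ maximize $|S|-2\rho\,r(S)$ over $R_n\subset S\subset E$. Then $F=\operatorname{cl}(F)$. Since $|F|\le\rho\,r(F)$,
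$$-|F|\ge|F|-2\rho\,r(F)\ge-2\rho|R_n|,\qquad\text{so}\qquad |F|\le2\rho|R_n|.\tag{2}$$
Maximality also gives $|S|\le2\rho\,(r(S\cup F)-r(F))$ for $S\subset E\setminus F$. We may therefore apply Lemma 2 to the images of $E\setminus F$ in the quotient by the span of $F$. This yields unit vectors $u_e$, for $e\in E\setminus F$, with $\sum u_eu_e^T\preceq4\rho I$.

Call two distinct points $e,e'\notin F$ *close* if $\langle u_e,u_{e'}\rangle^2\ge1/4$. Every point is close to at most $16\rho$ others.

Suppose that step $t$ threatens a point $a\notin F$. Put $b=b_t$ and
$$Q=\operatorname{cl}(R_{t-1}+a+b)\setminus R_{t-1}.$$
Since $a$ is free, $R_{t-1}+a+b$ is independent. It is not elementary, so $|Q|\ge3$. Each $e\in Q\setminus\{a,b\}$ satisfies $v_e\equiv\alpha v_a+\beta v_b$ modulo the span of $R_{t-1}$. Both coefficients are nonzero, because $a$ and $b$ are free.

We claim that two of $a,b,e$ are close. If $b\in F$, then $e\notin F$ and $u_e=\pm u_a$. If $e\in F$, then $b\notin F$ and $u_b=\pm u_a$. Otherwise $u_a,u_b,u_e$ lie in a plane, and two of the three lines they span make an angle of at most $\pi/3$.

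Since $(|Q|-2)/2\ge(|Q|-1)/4$, the threat is of at least one of three types:

- (i) $a$ and $b$ are close;
- (ii) at least $(|Q|-1)/4$ points of $Q$ are close to $b$;
- (iii) at least $(|Q|-1)/4$ points of $Q$ are close to $a$.

**Step 3: counting.** There are at most $16\rho n$ threats of type (i).

For type (ii), fix $t$. Since $b$ is free, any point of $Q\setminus\{b\}$, together with $b$ and $R_{t-1}$, determines $Q$. So the sets $Q\setminus\{b\}$ arising at step $t$ are equal or disjoint. Each accounts for at most $|Q|-1$ threatened points, which is at most four times the number of its points close to $b$. Thus step $t$ makes at most $64\rho$ threats of type (ii).

For type (iii), fix $a$. Let steps $t<t'$ threaten $a$, with sets $Q$ and $Q'$. We show that either $Q\cap Q'=\{a\}$ or $Q\subset Q'$. Since $a$ is free for $R_{t-1}$,
$$Q\subset\operatorname{cl}(R_{t-1}+a+e)\qquad\text{for every }e\in Q\setminus\{a\}.\tag{3}$$
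As $|Q|\ge3$, the set $R_{t-1}+a+e$ is not elementary. But $R_{t'-1}+a$ is elementary, so no such $e$ lies in $R_{t'-1}$. Hence $Q\cap R_{t'-1}=\emptyset$. If some $e\ne a$ lies in $Q\cap Q'$, then (3) gives $Q\subset Q'\cup R_{t'-1}$, and so $Q\subset Q'$.

Consequently, the maximal sets $Q\setminus\{a\}$ among the type (iii) threats to $a$ are disjoint. Their union contains the point $b_t$ of each such threat, and these points are distinct. The union has at most $4\cdot16\rho$ points. So $a$ receives at most $64\rho$ threats of type (iii).

Adding the three types gives $\sum_{a\notin F}Z_a\le144\rho n$. By (2) and $\mathbb E|R_n|\le pn$,
$$\mathbb E\sum_a\min(Z_a,K)\le144\rho n+K\,\mathbb E|F|\le146\rho n .$$
By (1), the expected number of missed points is at most $292\rho n/K\le n/4$. ∎

The first $j$ steps of a sweep form a sweep of $b_1,\dots,b_j$. Applying Lemma 8 to every prefix and summing by parts, we obtain, for all weights $\omega_1\ge\dots\ge\omega_n\ge0$,
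$$\mathbb E\sum_{t:\ b_t\text{ missed}}\omega_t\le\frac14\sum_t\omega_t.\tag{4}$$

**Lemma 9.** *There are at most $C(\rho+\log 2m)$ elementary sets such that the set $E'$ of points of $E$ that they do not cover satisfies $|S|\le\lfloor\rho/2\rfloor\,r(S)$ for all $S\subset E'$.*

*Proof.* Let $L=2\lceil C_1(\rho+\log2m)\rceil$, with $C_1$ large. Perform $L$ sweeps of all of $E$, each starting from the empty set. Before each sweep, list the points in decreasing order of the number $\mu_a$ of earlier sweeps that missed them. Give every point its own sequence of independent Bernoulli($p$) coins, and use its next coin whenever it is offered.

By (4), each sweep multiplies the expectation of $\sum_a2^{\mu_a}$ by at most $5/4$. So after $L$ sweeps,
$$\Pr\big(\max_a\mu_a>L/2\big)\le m\,(5/4)^L\,2^{-L/2}\le1/4 .$$
Outside this event every point is offered at least $L/2$ times. Then $E'$ is contained in the set $Y$ of points whose first $L/2$ coins all fail. Points belong to $Y$ independently, with probability $q\le e^{-pL/2}$.

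We now use a union bound in the manner of Karger (1998). Consider a set $S\subset E$ of rank $s\ge1$ with $|S|>\lfloor\rho/2\rfloor s$. It has at least $\rho s/3$ points. It lies in the closure of $s$ of its points, and this closure has at most $\rho s$ points. So there are at most $m^s2^{\rho s}$ such sets. The probability that $Y$ contains one of them is at most
$$\sum_{s\ge1}\big(m\,2^\rho q^{\rho/3}\big)^s\le\sum_{s\ge1}\big(m\,2^\rho e^{-L/7200}\big)^s\le1/4 .$$
The $L$ sets produced by the sweeps therefore have the required property with probability at least $1/2$. ∎

*Proof of Theorem 4.* Apply Lemma 9 to $E=X$, then to $E'$ with $\lfloor\rho/2\rfloor$ in place of $\rho$, and so on. After at most $\log_2(2\rho)$ phases the parameter is zero and no point remains.

List the sets in the order in which they were produced. Delete from each set the points already listed, and discard empty sets. Each resulting set is elementary in the point set of its phase, which contains all later sets. Their number is at most $C(\rho+\log(2m)\log(2\rho))$. Since $m\le\rho(d+1)$ and $\log^2(2\rho)\le C\rho$, this is at most $C(\rho+\log^2(d+1))$.

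A sweep needs only rank computations. The success of a phase can be tested with Edmonds' algorithm, and a failed phase is repeated. ∎

## Appendix C. Proof of Theorem 5

*Part 1.* We apply the usual dimension count (see, e.g., Yang and Yang, 2026) to a subset. Let $n\le\rho-2$, and choose a nonempty $S$ with $|S|>(\rho-1)r(S)\ge n\,r(S)+1$. On $S$, a network of width $n$ has the form $c_0+\sum_{i\le n}\pm\phi(\ell_i)$, where each $\ell_i$ is an affine function on the affine hull of $S$. The attainable labels on $S$ thus lie in finitely many Lipschitz images of $\mathbb R^{n r(S)+1}$. These have measure zero in $\mathbb R^S$.

*Part 2.* Take the partition of Theorem 4. Choose an affine function $\ell_j$ that vanishes on $T_j$ and at no input outside its affine hull. Its zeros in $X$ lie in $T_1\cup\dots\cup T_j$.

For an affine function $h_j$, use the four-neuron unit of Bubeck et al. (2020):
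$$G_j=\frac1\tau\Big[\phi(\ell_j+\varepsilon+\tau h_j)-\phi(\ell_j+\varepsilon)-\phi(\ell_j-\varepsilon+\tau h_j)+\phi(\ell_j-\varepsilon)\Big].$$
If first $\varepsilon$ and then $\tau$ are small enough, $G_j=h_j\mathbf 1_{\{\ell_j=0\}}$ on $X$. On $T_j$, only the units $G_i$ with $i\ge j$ can be nonzero. Since $T_j$ is affinely independent, we can choose $h_N,h_{N-1},\dots,h_1$ in turn so that $\sum_iG_i$ matches the labels on each $T_j$. The width is $4N$. ∎

## Appendix D. Proof of Theorem 7

We first record the standard lazy training argument (Chizat et al., 2019), for a network of any depth.

**Lemma 10.** *Let $\theta_0$ have zero output bias and satisfy $f(\theta_0)=0$. Suppose that no pre-activation vanishes at a training input. Suppose also that the Jacobian $J$ of $f$ with respect to the hidden parameters satisfies $\sigma^2I\preceq JJ^T\preceq M^2I$, with $\sigma>0$. Multiply the output weights by $\Gamma$. There is $\Gamma_0$ such that, for $\Gamma\ge\Gamma_0(1+\|y\|)$, gradient descent with step size $\eta=(\Gamma M)^{-2}$ satisfies*
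$$\|f(\theta^{(i)})-y\|\le\Big(1-\frac{\sigma^2}{2M^2}\Big)^i\|y\|.$$

*Proof.* On a small ball about the starting point, with radius $\delta$ independent of $\Gamma$, the activation pattern is constant. There $f=\Gamma f_1+f_2$, where $f_1,f_2$ are polynomials in the displacement that do not depend on $\Gamma$, and $Df_1(0)=(J,0)$. For small $\delta$ and large $\Gamma$, therefore,
$$\|\Gamma^{-1}Df-(J,0)\|\le\sigma^2/(6M)\qquad\text{on the ball}.$$

Let $z_i=f(\theta^{(i)})-y$. If two consecutive iterates lie in the ball, then $z_{i+1}=(I-\eta\bar BB^T)z_i$. Here $B=Df(\theta^{(i)})$, and $\bar B$ is the average of $Df$ along the step. We have $\|\Gamma^{-2}\bar BB^T-JJ^T\|\le\sigma^2/2$, so $\|z_{i+1}\|\le(1-\sigma^2/(2M^2))\|z_i\|$.

A step from inside the ball has length at most $2\|z_i\|/(\Gamma M)$. These lengths sum to at most $4M\|y\|/(\Gamma\sigma^2)$, which is less than $\delta$ for large $\Gamma_0$. By induction, the iterates stay in the ball. ∎

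Let $V$ be the matrix whose rows are the inputs. Let $D_j^\pm$ be the diagonal $0/1$ matrix of activations of $w_j\pm\varepsilon o$. Then $D_j^+-D_j^-$ selects the inputs in the span of $T_j$. At gain one, for $z\in\mathbb R^m$,
$$\|J^Tz\|^2=2\sum_j\big(\|V^TD_j^+z\|^2+\|V^TD_j^-z\|^2\big)\ge\sum_j\|V^T(D_j^+-D_j^-)z\|^2.\tag{5}$$

*Part 1.* Suppose that $J^Tz=0$. The span of $T_j$ contains only inputs from $T_1\cup\dots\cup T_j$. If $z$ vanishes on the earlier classes, then (5) and the independence of $T_j$ show that it vanishes on $T_j$. So $z=0$, and Lemma 10 applies.

*Part 2.* The normalization preserves all ranks. We use the following case of the restricted invertibility theorem of Spielman and Srivastava (2012). A matrix $B$ with $s$ columns has at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns whose Gram matrix has least eigenvalue at least $\|B\|_F^2/(4s)$.

Let $W\subset X$ be nonempty. Sweep the list $W$, with $E=X$, and let $R$ be the resulting set. Put $\Sigma=\sum_{a\ne b\in R}\langle u_a,u_b\rangle^2$. Lemmas 8 and 2 give
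$$\mathbb E|R|\ge\tfrac34p|W|,\qquad \mathbb E\,\Sigma\le2\rho p^2|W|\le\tfrac14p|W| .$$
So some outcome has $|R|-\Sigma\ge p|W|/2$. For this outcome the matrix $G=\sum_{a\in R}u_au_a^T$ has trace $|R|$, and $\|G\|_F^2=|R|+\Sigma\le2|R|$. The eigenvalues of $G$ above 4 therefore sum to at most $|R|/2$.

Project the vectors $u_a$, $a\in R$, onto the remaining eigenspaces. The resulting matrix has $\|B\|_F^2\ge|R|/2$ and $\|B\|^2\le4$. Restricted invertibility gives a set $T\subset R$ with $|T|\ge|R|/64$ whose Gram matrix is at least $I/8$. Here we use that undoing the projection only increases the Gram matrix, and we take a singleton if $|R|<32$. The set $T$ is elementary in $X$, and $|T|\ge c|W|/\rho$.

Start with $W=X$ and remove such sets repeatedly. Since $m\le\rho(d+1)$, at most $\rho$ points remain after $C\rho\log(d+1)$ rounds, and we take these as singletons. All classes are elementary in $X$, so (5) gives $JJ^T\succeq I/8$. Since $\|V\|^2\le2\rho$, it also gives $JJ^T\preceq8N\rho I$. Lemma 10 completes the proof. ∎

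## Appendix E. Proof of Theorem 6

*Part 1.* The outputs on $S$ depend in a locally Lipschitz way on $n_1r(S)$ first-layer parameters and at most $4P$ others. An image of positive measure in $\mathbb R^S$ requires $|S|\le n_1r(S)+4P$.

*Part 2.* Let $F\subset X$ maximize $|S|-2cn_1r(S)$. Comparison with the empty set gives $cn_1r(F)\le|F|/2$, so the hypothesis yields $|F|\le2cP$. Maximality also shows that $|S|\le2cn_1r(S)$ for $S\subset X\setminus F$, and that the span of $F$ contains no other input.

For small $c$ and large $C$, Theorem 5 gives a shallow network $g$ of width at most $n_1/2$ that fits $y$ on $X\setminus F$. It remains to add a function equal to $y-g$ on $F$ and to zero on $X\setminus F$.

Choose an affine function $\ell$ whose zero set in $X$ is $F$, and a linear function $\xi$ that is injective on $X$. Place the neurons of $g$ in the first layer, with three further neurons that provide $\xi$ and $|\ell|$. In every later layer, reserve three neurons to carry $\xi$, $|\ell|$ and a running sum that starts at $g$. Large biases keep these neurons active on $X$.

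We use Theorem 3.1 of Yun et al. (2019): two hidden ReLU layers of widths $k_1,k_2$ interpolate any labels on at most $4\lfloor k_1/4\rfloor\lfloor k_2/4\rfloor$ distinct inputs. Thus a quarter of each of the layers $t-1$ and $t$ can fit at least $n_{t-1}n_t/256$ points, reading only $\xi$.

Choose the parity of $t$ that accounts for at least half of $P$. The corresponding pairs of layers are disjoint, and for $c\le1/1024$ their total capacity is at least $|F|$. Order $F$ by $\xi$ and split it into consecutive blocks $F_t$ within these capacities. Fit $y-g$ on each nonempty block with its pair of layers, using one more neuron of layer $t$ for the constant term.

Let $[\alpha_t,\beta_t]$ be the smallest interval containing $\xi(F_t)$. With two more neurons in layer $t-1$, form
$$\phi(\alpha_t-\xi)+\phi(\xi-\beta_t)+|\ell| .$$
This is zero on $F_t$ and positive at all other inputs. Subtract a large multiple of it from the pre-activations of the block's neurons in layer $t$. The block then outputs $y-g$ on $F_t$ and zero on the rest of $X$. Adding all blocks to the running sum gives an interpolant within the prescribed widths.

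*Part 3.* After adjusting the constants, part 2 applies to the widths $\lfloor n_t/2\rfloor-1$. One more neuron can replace the output bias. So the network with widths $\lfloor n_t/2\rfloor$ and no output bias maps its parameter space onto $\mathbb R^m$.

The parameters with no vanishing pre-activation are dense, as one sees by perturbing the biases layer by layer. They form finitely many open sets, one for each activation pattern, and $f$ agrees with a polynomial map on the closure of each. By Sard's theorem, one of these polynomial maps has a Jacobian of rank $m$ somewhere, and hence almost everywhere. Choose a point of rank $m$ in the corresponding open set at which all output weights are nonzero.

By homogeneity, the derivative with respect to an output weight is a linear combination of derivatives with respect to that neuron's incoming parameters. So the Jacobian with respect to the hidden parameters already has rank $m$.

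Place two copies of this network side by side, with zero weights between them and opposite output weights. Give any spare neuron zero weights and bias $-1$. The result satisfies the assumptions of Lemma 10. ∎
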